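# A short proof of the closure theorem for GR(1) contracts on finite game graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the closure theorem of Filippidis and Murray. Finitely many players share a finite set of nodes, and the objective of each consists of a transition relation and finitely many recurrence goals. The theorem states that repeatedly intersecting closures, computed one player at a time, yields the closure of the conjoined objectives. We derive it from one observation: a cooperatively losing node that survives $k$ rounds can reach at least $k$ nodes. This gives termination and correctness together, and bounds the number of rounds by one plus the number of losing nodes. We also reprove, without case analysis, that their seven-node game admits no realizable and sufficient assumption made of a transition constraint and recurrence properties over nodes.

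## 1 Introduction

When the modules of a system are designed separately, each designer needs to know what may be expected of the other modules. A contract records these expectations. At the very least, it should prevent a module from making a move after which the goals of the system can no longer all be met.

Whether a move is harmful in this sense depends on all the goals together. Two goals may each remain attainable while their conjunction does not. So the modules cannot identify the harmful moves by examining their own goals once. They can, however, proceed in rounds. Each module discards the behaviors that have become hopeless for its own goals, the results are intersected, and the process repeats.

Filippidis and Murray [1] proved that, for recurrence goals on a finite graph, these rounds arrive at exactly the right constraint. This is the theorem of their report, and the first stage of their construction of contracts. They also showed by an example that the remaining cooperation cannot always be secured by assuming a transition constraint and recurrence properties over nodes. Here we give short, self-contained proofs of both results.

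## 2 Contracts and closure

The closure of a property is its safety part. It is central to the composition of specifications by Abadi and Lamport [4]. Chatterjee, Henzinger and Jobstmann [5] obtained safety assumptions for synthesis from the cooperative winning set. The report [1] carried this approach over to several players with goals in the GR(1) fragment [6], and was developed further in [2, 3]. More recently, Anand, Nayak and Schmuck [7] constructed contracts for two parity objectives by rounds of negotiation.

The proof in [1, Section 6.2] has an invariant and a variant. The invariant is obtained by calculating with boundaries of sets of words. The variant asserts that some node is removed in each round before convergence. To find this node, the proof starts from a superfluous word, builds an acyclic graph of strongly connected components, and examines a leaf. Our comparisons are with the proofs in [1] and the arguments of the next section. We have not compared with the proofs in [2, 3].

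## 3 Fair cycles

The cooperative winning set consists of the nodes from which a fair cycle is reachable. Emerson and Lei [8] compute such sets by a nested fixpoint. Variations of their algorithm are analyzed in [9, 10], where progress is measured along the order of the strongly connected components.

This literature suggests another proof of the closure theorem, in three parts:

- show that each iterate after the initial one is the set of all infinite paths within some set of nodes,
- show that these sets decrease, so that a fixpoint is reached, and
- construct a fair path from each node of the fixpoint.

The last part can also be done with Baire's theorem, since at a fixpoint each objective is a dense $G_\delta$ subset of the iterate. This is the topological view of fairness of Völzer, Varacca and Kindler [11]. The report [1] also remarks that the node version of its theorem follows from results on the vectorized $\mu$-calculus.

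## 4 Proposed approach

We replace the three parts above by one induction. Instead of searching for a node that the next round removes, we fix a losing node and ask how long it can survive.

For each losing node there is a player whose goals cannot all be visited on a cycle through that node. If the node survives a round, this player supplies a path that visits its goals and ends at a survivor of the previous round. From there, no return is possible. So each round survived accounts for one more reachable node.

The argument needs no description of the iterates, no proof that they decrease, and no analysis of fixpoints or components. Its ingredients are familiar. Joining cycles at a common node is standard for generalized Büchi conditions, and counting reachable nodes is an elementary form of the descent through components in [1, 9, 10]. The simplification comes from choosing the player according to the node, and applying that choice directly to the sets of words.

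In Section 7, the graph and the opposing strategies are those of [1]. We change the order of the argument, beginning with the play of two supposed winning strategies, and this removes the case distinctions. The nested games of [1, Section 8] are not revisited.

## 5 Preliminaries

### 5.1 Game graphs and objectives

Let $\Sigma$ be a finite set of *nodes*, and $I=\{0,\dots,n-1\}$, with $n\ge 1$, the set of players. A *word* is an element of $\Sigma^\omega$, and a *step* is a pair of consecutive nodes. For $a\subseteq\Sigma^2$, a word satisfies $\Box a$ if all its steps are in $a$. For $G\subseteq\Sigma$, it satisfies the *recurrence property* $\Box\Diamond G$ if it visits $G$ infinitely often.

Player $j$ has a transition relation $\rho_j\subseteq\Sigma^2$ and finitely many *goals* $G_{j,r}\subseteq\Sigma$. As in [1, Section 6.1], its objective is

$$\varphi_j \triangleq \Box\rho_j\wedge\bigwedge_r \Box\Diamond G_{j,r}.$$

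Let $P_j$ be the set of words that satisfy $\varphi_j$, and let $P\triangleq\bigcap_{j\in I}P_j$. The relations are arbitrary, so the turn-based synchronous games of [1] are a special case.

The *game graph* has the edge set $\bigcap_{j\in I}\rho_j$. A *path* is a nonempty, finite or infinite sequence of nodes whose steps are edges. Thus $P$ is the set of infinite paths that visit every goal of every player infinitely often.

A node $v$ *reaches* $u$ if a finite path leads from $v$ to $u$. In particular, $v$ reaches itself. A *cycle at* $v$ is a path from $v$ to $v$ with at least one step. It may repeat nodes.

### 5.2 Realizability

This subsection is used only in Section 7. There, each node is owned by one of two players, and the owner chooses the next node. A *strategy* makes these choices as a function of the history. Moves need not follow edges unless a specification requires it. A player *realizes* a formula from a node if it has a strategy all of whose plays from that node satisfy the formula.

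Let $a,g\subseteq\Sigma^2$, and let $L,M$ be conjunctions of recurrence properties. Following [1, Definition 7], a word satisfies the *strict implication*

$$(\Box a\wedge L)\xrightarrow{\mathrm{sr}}(\Box g\wedge M)$$

if both of the following hold:

- a step is in $g$ whenever all earlier steps are in $a$,
- if the word satisfies $\Box a\wedge L$, then it satisfies $M$.

In particular, a word that satisfies a strict implication and its left side also satisfies its right side.

## 6 Property closure

### 6.1 Winning and losing nodes

**Definition 1 (Closure).** The *closure* $\overline X$ of $X\subseteq\Sigma^\omega$ is the set of words each of whose finite prefixes is a prefix of some word in $X$.

Closure is monotone, and $X\subseteq\overline X$. We say that a node or step *occurs in* $X$ if it occurs in a word of $X$. Any node or step that occurs in $\overline X$ also occurs in $X$.

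**Definition 2 (Cooperative winning set).** The *cooperative winning set* $C$ is the set of first nodes of words in $P$. Nodes outside $C$ are called *losing*.

Recurrence properties are unaffected by a finite prefix. Therefore,

$$\text{every finite path that ends in } C \text{ is a prefix of a word in } P. \tag{1}$$

In particular, a losing node reaches only losing nodes.

### 6.2 Computing the closure

**Definition 3 (Iteration [1]).** Let

$$Q^0\triangleq\Sigma^\omega,\qquad Q^{k+1}\triangleq\bigcap_{j\in I}\overline{Q^k\cap P_j}.$$

A step that occurs in $Q^{k+1}$ occurs in every $P_j$, so it is an edge. Hence, for $k\ge1$, all words in $Q^k$ are paths.

**Proposition 4 (Invariant).** *For every $k\ge0$, $\overline P\subseteq Q^k$.*

*Proof.* This is clear for $k=0$. If it holds for $k$, then $P\subseteq Q^k\cap P_j$ for every $j$. Taking closures and intersecting gives $\overline P\subseteq Q^{k+1}$. ∎

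**Proposition 5 (Variant).** *For every $k\ge1$, a losing node that occurs in $Q^k$ reaches at least $k$ nodes.*

*Proof.* Every node reaches itself, which settles $k=1$. Assume the claim for some $k\ge1$, and let $v$ be a losing node that occurs in $Q^{k+1}$.

There is a player $j$ such that no cycle at $v$ visits all the goals of $j$. Otherwise, take one such cycle for each player, and traverse these cycles in turn forever. This gives a word in $P$ that starts at the losing node $v$, a contradiction.

Since $Q^{k+1}\subseteq\overline{Q^k\cap P_j}$, the node $v$ occurs in a word $w\in Q^k\cap P_j$, and $w$ is a path. Follow $w$ from $v$ for at least one step, until all the goals of $j$ have been visited, and call the current node $u$.

The node $u$ is losing and occurs in $Q^k$, so it reaches at least $k$ nodes. By the choice of $j$, the node $v$ is not among them. So $v$, which reaches these nodes and itself, reaches at least $k+1$ nodes. ∎

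The theorem of [1, Section 6.2] follows, with a bound on the number of rounds.

**Theorem 6.** *Let $\Sigma$ be finite, and let $P_j$, $j\in I$, be the objectives of Section 5.1. Then*

$$Q^k=\overline{\bigcap_{j\in I}P_j}\qquad\text{for every } k>|\Sigma\setminus C|.$$

*In particular, the iteration reaches a fixpoint, and this fixpoint is the closure of the intersection of the objectives.*

*Proof.* A losing node reaches at most $|\Sigma\setminus C|<k$ nodes. By Proposition 5, no losing node occurs in $Q^k$. So each nonempty finite prefix of a word in $Q^k$ is a path that ends in $C$, and (1) gives $Q^k\subseteq\overline P$. Proposition 4 is the opposite inclusion. ∎

### 6.3 The number of rounds and the symbolic formula

The proof of the theorem is complete. We record two supplements.

**Remark 7.** For arbitrary transition relations, the bound cannot be lowered. Let $\Sigma=\{1,\dots,m\}$ with $m\ge2$. Player 0 requires only that the word be nondecreasing. Players 1 and 2 allow all steps, and have as goals the odd nodes and the even nodes, respectively. A nondecreasing word is eventually constant, so $P=\emptyset$ and all $m$ nodes are losing.

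The set $Q^1$ consists of all nondecreasing words. Each later round removes exactly the words that contain the largest remaining node, because one of the two goals cannot be met after that node. Hence $Q^m=\{1^\omega\}\ne\overline P$.

The report [1] also expresses the computation as a formula over sets of nodes. The same induction proves that version. Let $\mathrm{Pre}(Y)$ be the set of nodes with an edge into $Y$, and $\mathrm{Pre}^*(Y)$ the set of nodes that reach a node of $Y$. Write $\nu$ for the greatest fixpoint.

**Proposition 8 (Symbolic formula).** *In the setting of Theorem 6, assume that each player has at least one goal, which may be $\Sigma$. Then*

$$C=\nu Z.\ \bigcap_{j\in I}F_j(Z),\qquad F_j(Z)\triangleq\nu Y.\ Z\cap\bigcap_r\mathrm{Pre}^*\big(G_{j,r}\cap\mathrm{Pre}(Y)\big).$$

*Proof.* The outer fixpoint is the eventual value of the sequence $Z^1\triangleq\Sigma$, $Z^{k+1}\triangleq\bigcap_jF_j(Z^k)$.

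A word in $P$ stays in $C$ and visits every goal. So $C\subseteq\mathrm{Pre}^*(G_{j,r}\cap\mathrm{Pre}(C))$ for all $j,r$. Hence $C\subseteq Z^k$ implies $C\subseteq F_j(Z^k)$, and by induction $C\subseteq Z^k$ for all $k$.

For each $r$, every node of $F_j(Z^k)$ starts a path that has at least one step, visits $G_{j,r}$, and ends in $F_j(Z^k)\subseteq Z^k$. Concatenate such paths over $r$. Thus, for every $j$, each node of $Z^{k+1}$ starts a path that has at least one step, visits all the goals of $j$, and ends in $Z^k$.

This is the only property of the iterates used in the proof of Proposition 5. So a losing node in $Z^k$ reaches at least $k$ nodes, and $Z^k=C$ for $k>|\Sigma\setminus C|$. ∎

## 7 Nonexistence of recurrence assumptions over nodes

Consider the seven-node game of [1, Section 7.2], whose edge set $E$ is given by the table.

| Node | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ |
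|---|---|---|---|---|---|---|---|
| Owner | 1 | 0 | 1 | 0 | 1 | 0 | 1 |
| Successors | $s_1$ | $s_0,s_2$ | $s_3$ | $s_2,s_4$ | $s_1,s_5$ | $s_6$ | $s_3$ |

A step is in $\rho_j$ if it is in $E$ or starts at a node of the other player. So $\rho_0\cap\rho_1=E$. Player 0 has the goals $G_1=\{s_6\}$ and $G_2=\{s_0\}$. The graph is strongly connected, so every node is cooperatively winning.

The following is the nonexistence lemma of [1]. We let each player guarantee its own transition relation, as prescribed by [1, Definition 6]. The displayed formulae of the lemma in [1] have the indices of $\rho_0$ and $\rho_1$ interchanged.

**Lemma 9 (Nonexistence of an assumption).**

ASSUME: $A=\Box\alpha\wedge\bigwedge_r\Box\Diamond R_r$, for a relation $\alpha\subseteq\Sigma^2$ and finitely many sets $R_r\subseteq\Sigma$.

PROVE: There is no node from which player 1 realizes

$$\psi_1\triangleq\Box\rho_0\xrightarrow{\mathrm{sr}}(\Box\rho_1\wedge A)$$

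and player 0 realizes

$$\psi_0\triangleq(\Box\rho_1\wedge A)\xrightarrow{\mathrm{sr}}(\Box\rho_0\wedge\Box\Diamond G_1\wedge\Box\Diamond G_2).$$

*Proof.* Suppose that strategies $f_0,f_1$ realize $\psi_0,\psi_1$ from some node. All plays below start at that node.

**⟨1⟩1.** *The play $w$ of $f_0$ against $f_1$ is a path that satisfies $A$. It uses every edge, except possibly $s_3\to s_2$.*

If all earlier steps are in $E\cap\alpha$, then $\psi_0$ puts the next step in $\rho_0$, and $\psi_1$ puts it in $\rho_1\cap\alpha$. So $w$ is a path. By $\psi_1$ it satisfies $A$, and then by $\psi_0$ it visits $s_0$ and $s_6$ infinitely often. Going from $s_0$ to $s_6$ requires every edge $s_i\to s_{i+1}$. Returning requires $s_6\to s_3$, $s_4\to s_1$ and $s_1\to s_0$.

**⟨1⟩2.** *Every $R_r$ meets both $\{s_0,s_1\}$ and $\{s_2,s_3\}$, and $E\subseteq\alpha$.*

Against $f_1$, let player 0 follow $w$ until the play is at $s_0$. Afterwards, let it move along edges, always choosing $s_1\to s_0$ and $s_3\to s_2$. This play satisfies $\Box\rho_0$, so by $\psi_1$ it is a path that satisfies $A$. It ends in $(s_0s_1)^\omega$.

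Switching at $s_2$ instead gives a path that satisfies $A$ and ends in $(s_2s_3)^\omega$. The claim follows from these two paths and ⟨1⟩1.

**⟨1⟩3.** Q.E.D.

Against $f_0$, let player 1 move along edges, always choosing $s_4\to s_1$. Since $E\subseteq\rho_1\cap\alpha$, induction on the steps, using $\psi_0$, shows that the resulting play $z$ is a path. It visits each of $s_5,s_6$ at most once.

There is no cycle within $\{s_1,s_3,s_4\}$, so $z$ visits $s_0$ or $s_2$ infinitely often. These nodes are always followed by $s_1$ and $s_3$, respectively. By ⟨1⟩2, the path $z$ satisfies $A$. It violates $\Box\Diamond G_1$, which contradicts $\psi_0$. ∎

**Remark 10.** The conjunctive form of $A$ is the one for which strict implication is defined in [1], and the one addressed by the proof there. The lemma does not extend to assumptions that are themselves implications between recurrence properties. Consider

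$$\Box\Diamond\{s_4\}\rightarrow\big(\Box\Diamond\{s_1\}\wedge\Box\Diamond\{s_5\}\big).$$

Player 1 ensures this property by alternating its choices at $s_4$. Let player 0 always choose $s_3\to s_4$, and alternate its choices at $s_1$. Then $s_4$ recurs. Under the assumption, so do $s_1$ and $s_5$, and hence both goals.
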